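\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fs}{\mathfrak s}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Ricci Curvature and the Action Complexity\\ of Hidden Geometry}
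\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagonal, block, Kronecker, tensor, and weight-tied preconditioners form
totally geodesic submanifolds of the positive-definite cone.  We show that the
number of actions needed to learn with any such family is controlled by its
Ricci curvature, however large its dimension.  Let \(-\rho/4\) be the least
Ricci curvature of the family.  More than \(\rho\) generic actions identify any
member.  Our main theorem treats a matrix \(H\) that is only within a factor
\(K\) of an unknown member.  From \(\tO((1+\rho)\sqrt{K\gamma})\) products with
\(H\), we construct a preconditioner with condition number \(\tO(K^2)\).  Here
\(\gamma\) bounds the noncommutative part of the initial conditioning, and the
hidden logarithmic factors are the same for all families.  The exponent two is
optimal.  The factor \(\rho\) is necessary for every family without an
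unbalanced Grassmannian factor.  For balanced tensor families we also remove
the polynomial dependence on \(\gamma\): a linear system is solved with
\(\tO(K)\log(1/\varepsilon)\) products, whatever the order of the tensor.  The
proof fits a hidden metric to one complex Gaussian sample.  The fitted metric
need not generalize, but the Schur-complement Hessian of the fitted value does.
\end{abstract}

\section{Introduction}

Adaptive optimizers maintain a positive operator from a prescribed family
\citep{adagrad,kfac,shampoo,psgd}.  Li \citep{li} asked what visible actions
\(PA=B\) reveal about such a hidden operator.  For the full determinant-one cone
with the affine-invariant Riemannian metric (AIRM), that paper proves that
action fibers are totally geodesic and that \(d-1\) exact, scale-normalized
actions identify the operator.  Structured families, noisy actions, and unknown
scale are left open there.

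These open cases describe the usual situation.  Structure is imposed because
\(d\) actions are unaffordable, and the true Hessian is not a member of the
chosen family.  We therefore ask which property of a family determines how many
actions it needs, and how much is lost when the family is only approximately
right.

Let \(\M\) be a complete totally geodesic family of \(d\times d\) symmetric
positive-definite (SPD) matrices, and put
\[
  \rho=-4\min_{\norm X=1}\operatorname{Ric}_{\M}(X,X).
\]
This number is \(d\) for the full cone, zero for diagonal matrices, and one for
square Kronecker products.  Suppose that
\[
  Q\preceq H\preceq KQ\qquad\text{for an unknown }Q\in\M .
\]
Knowing \(Q\) would give condition number \(K\).  We show that condition number
\(\tO(K^2)\) can be reached without knowing \(Q\), and that the size of the
family enters the number of products only through \(\rho\) and \(\log d\).

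\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=0.2em]
\item \textbf{Exact identification.}
In every family, \(\lfloor\rho\rfloor+1\) generic actions identify a member,
and no scalar gauge is needed (Theorem~\ref{thm:exact}).

\item \textbf{Robust preconditioning in every family.}
With \(\tO((1+\rho)\sqrt{K\gamma})\) products we find \(P\succ0\) with
\(\kappa(PH)=\tO(K^2)\) (Theorem~\ref{thm:main}).  The parameter \(\gamma\) can
always be taken at most \(K\kappa(H)\) and is often far smaller.

\item \textbf{Tensors of every order.}
For Kronecker products of \(k\) factors of equal size, \(\tO(K)\) products
suffice from an arbitrarily ill-conditioned start
(Corollary~\ref{cor:tensor}).  Multiplying estimates of the \(k\) factors only
guarantees condition number of order \(K^{k+1}\).  Our exponent is two for all
\(k\).

\item \textbf{Lower bounds.}
Apart from one explicit class, every family requires \(\Omega(\rho)\) products,
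even for adaptive randomized algorithms and \(K=1\).  In some families with
\(\rho\le1\), improving on \(K^2\) takes polynomially many products
(Theorem~\ref{thm:lower}).
\end{enumerate}

The first item adapts a classical argument from invariant theory.  The main new
ingredient is Theorem~\ref{thm:separation}, which turns a constant number of
samples into a metric that is valid on fresh samples.

\paragraph{Organization.}
Section~\ref{sec:families} treats exact actions, and Section~\ref{sec:response}
develops the response of a reduced energy.  Section~\ref{sec:robust} gives the
algorithm and Section~\ref{sec:lower} the lower bounds.  Full proofs and a
comparison with the closest results are in the appendices.

\section{Related Work}

\paragraph{Structured preconditioning.}
Optimal preconditioning over a self-adjoint group is geodesically convex
\citep{dogan}, and \citep{li2} studies AIRM projection onto Kronecker families.
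Both concern an explicitly given matrix.  PSGD fits group-structured
preconditioners to secant pairs \citep{psgd}.  Jambulapati et al.\
\citep{jlmsst} give nearly optimal preconditioners from convex cones generated
by a dictionary, with cost proportional to \(K^{3/2}\) products in the diagonal
case.  We borrow their use of a regularization homotopy.  Kronecker and tensor
families are not convex cones.  Our trace-power potential is a standard
smoothing of the condition number and also appears in \citep{lutz}.

\paragraph{Learning from products and samples.}
Exact recovery of structured matrices from products is studied in
\citep{halikias}.  Amsel et al.\ \citep{amsel} ask for a general theory of the
query complexity of a matrix family.  For Frobenius error they prove a bound
\(\tO(\sqrt q)\) for families of metric entropy \(q\), which is tight in the
worst case over families.  Our bound concerns spectral error, adapts to the
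individual family, and can be polylogarithmic when \(q\) is of order \(d\).
Franks et al.\ \citep{franks} estimate exactly Kronecker covariances from
Gaussian samples.  Our lower bounds use the hidden random matrix method; see
\citep{dem}, which also gives optimal lower bounds for unstructured systems.

\paragraph{Invariant theory and reduction.}
Comparing the trace form of a representation with the Killing form is the index
criterion of Andreev, Vinberg, and Elashvili \citep{ave}.
Theorem~\ref{thm:exact}(i) is a symmetric-space version of that criterion.  Our
reduced energies are Kempf--Ness minima \citep{kempfness}.  The formula for
their complex Hessian is the classical minimum principle
\citep{kiselman,loeb}, which we combine with Gaussian integration by parts
\citep{stein}.  The chain of metrics in Section~\ref{sec:response} was suggested
by Kronheimer's description of \(T^*G\) through Nahm's equations
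\citep{kronheimer}.  The idea that one generic element controls a whole linear
space to first order goes back to Flanders \citep{flanders}.

\paragraph{Scope.}
We count products \(x\mapsto Hx\) and assume exact arithmetic.  Between
products the algorithm solves dense convex and geodesically convex problems.
Its output is an SPD matrix that need not lie in \(\M\).

\section{Totally Geodesic Families and Their Action Fibers}
\label{sec:families}

Throughout, \(d\ge2\).  We write \(\norm\cdot\), \(\norm\cdot_F\), and
\(\norm\cdot_*\) for the operator, Frobenius, and trace norms.  We put
\(\norm x_M^2=x^*Mx\) and \(\osc S=\lambda_{\max}(S)-\lambda_{\min}(S)\), and
\(\kappa\) denotes the ratio of the extreme eigenvalues.  The letter \(C\)
denotes absolute constants.

After a known congruence, a connected complete totally geodesic family contains
\(I\).  It then has the form \(\M=\exp\fp\), where \(\fp\) is a space of
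symmetric matrices with \([[\fp,\fp],\fp]\subset\fp\) \citep{mostow,helgason}.
Put \(\fk=[\fp,\fp]\) and \(\fg=\fk\oplus\fp\).  The Lie algebra \(\fg\) is the
orthogonal sum of its center and simple ideals \(\fg_i=\fk_i\oplus\fp_i\).  We
regard \(\ad X=[X,\cdot]\) as an operator on \(\fg\) with the Frobenius inner
product.

\begin{definition}[Curvature and count parameters]
For an orthonormal basis \((X_a)\) of \(\fp\), set
\begin{equation}
  \rho=\max_{X\in\fp,\ \norm X_F=1}\ \sum_a\norm{[X,X_a]}_F^2,
  \qquad
  \sigma=\max_i\frac{\dim\fp_i}{d_i},
  \qquad d_i=\dim\operatorname{span}(\fg_i\R^d).
  \label{eq:rho}
\end{equation}
An empty maximum is zero.  The family is \emph{thick} if
\(\dim\fp_i\ge\frac14\dim\fg_i\) for every \(i\).
\end{definition}

An orthonormal pair has AIRM sectional curvature
\(-\frac14\norm{[X,Y]}_F^2\), so \eqref{eq:rho} agrees with the definition in
the introduction.  Adding the multiples of \(I\) to \(\fp\) changes neither
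parameter, so an unknown scale is free.  Table~\ref{tab:examples} lists some
thick families.  By Cartan's classification \citep[Ch.~X]{helgason}, thickness
fails only for factors \(\mathfrak{so}(p,q)\), \(\mathfrak{su}(p,q)\), or
\(\mathfrak{sp}(p,q)\) with \(p/q\) small.  These are the unbalanced noncompact
Grassmannians.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Family & Order of \(\dim\M\) & \(\rho\)\\
\midrule
All SPD matrices & \(d^2\) & \(d\)\\
Diagonal & \(d\) & \(0\)\\
Block diagonal, blocks of size \(b\ge2\) & \(db\) & \(b\)\\
\(Q_1\otimes\dots\otimes Q_k\), sizes \(n_1\ge\dots\ge n_k\ge2\)
  & \(\sum_in_i^2\) & \(n_1/(n_2\cdots n_k)\)\\
Tied factors \(A\otimes A\) & \(d\) & \(1/2\)\\
\(\bigoplus_{l=1}^LA\otimes B_l\), with \(A\) of size \(n\), \(B_l\) of size \(b\)
  & \(n^2+Lb^2\) & \(\max\{n/(Lb),\,b/n\}\)\\
\bottomrule
\end{tabular}
\caption{Curvature parameters of common families.}
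\label{tab:examples}
\end{table}

\begin{theorem}[Identification threshold]
\label{thm:exact}
Fix \(P\in\M\).  For \(A\in\R^{d\times m}\), consider the action fiber
\(\{P'\in\M:P'A=PA\}\).
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If \(m>\rho\), the fiber is \(\{P\}\) for almost every \(A\).
\item If \(m<\sigma\), the fiber contains a complete geodesic for every \(A\).
\item If \(\M\) is thick, then \(\sigma\ge\rho/8\).
\end{enumerate}
\end{theorem}

For the full determinant-one cone, part (i) is within two actions of the sharp
value \(d-1\) from \citep{li}.  For square Kronecker products it gives two
actions.  Some thickness condition is needed in (iii): for the standard
representation of \(\mathfrak{so}(n,1)\), one action suffices although
\(\rho=(n-1)/2\).

\section{Gaussian Response of a Reduced Energy}
\label{sec:response}

The robust problem reduces to a learning task.  We can sample two Gaussian
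vectors \(w\) and \(u\), and some unknown \(Q\in\M\) makes both
\(\E\norm w_{Q^{-1}}^2\) and \(\E\norm u_Q^2\) small.  We need an explicit metric
with the same property.  A member of \(\M\) fitted to a few samples can overfit
them.  We use the Hessian of the fitted value instead.

\subsection{A mean bound for the effective Hessian}

Let \(\Gamma\) be a connected complex algebraic matrix group closed under
adjoints.  For \(i=0,1,2\), let \(\pi_i\) be a finite-dimensional holomorphic
representation that is unitary on the unitary elements of \(\Gamma\).  Let
\(v_i\) be a homogeneous polynomial map of degree \(i\) from \(\CC^q\) into the
space of \(\pi_i\).  For \(\tau>0\), define
\begin{equation}
  \Psi(z,g)=\bigl(\pi_0(g)v_0,\ \pi_1(g)v_1(z),\ \pi_2(g)v_2(z),\
  \sqrt\tau\,g,\ \sqrt\tau\,g^{-1}\bigr),
  \qquad
  \bar E(z)=\min_{g\in\Gamma}\norm{\Psi(z,g)}_F^2 .
  \label{eq:reduced}
\end{equation}
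At a minimizer \(g_z\), eliminating the hidden tangent gives a Hermitian Schur
complement,
\[
  \mathcal L_z(z')=\min_{\dot g\in T_{g_z}\Gamma}
  \norm{D\Psi(z,g_z)[z',\dot g]}_F^2 .
\]

\begin{proposition}[Mean effective Hessian]
\label{prop:stein}
If \(z,z'\) are independent copies of a centered circular complex Gaussian
vector, then
\[
  \E\,\mathcal L_z(z')\le2\,\E\,\bar E(z).
\]
\end{proposition}

The left side is a loss on a fresh sample, and the right side is a training
loss.  The dimension of \(\Gamma\) does not appear.

\subsection{From the effective Hessian to a metric}

Decompose \(\CC^d\) into orthogonal irreducible \(\fg\)-modules \(V_j\), and put
\[
  \widetilde\fg=\bigoplus_j\bigl(\fg_\CC|_{V_j}+\CC I_{V_j}\bigr).
\]
Let \(\widetilde G\) be the corresponding connected group and \(\Lambda\) the
orthogonal projection onto \(\widetilde\fg\).  For \(z=(w,u)\in\CC^{2d}\), put
\(\mu=\Lambda(uw^\top)\).

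Fix an integer \(J\ge1\).  The hidden variables are
\(g_1,\dots,g_J\in\widetilde G\) and \(f_1,\dots,f_J\in\mathrm{GL}_d(\CC)\), and
\(g_0=I\).  We use \eqref{eq:reduced} with \(\tau=e^{-J}d^{-2}\) and with the
components
\begin{equation}
\begin{aligned}
  a&=g_Ju, & b&=w^\top g_J^{-1},\\
  a_{ij}&=g_if_j^{-1}, & b_{ij}&=f_j\,\mu\,g_i^{-1}
  \qquad(1\le j\le J,\ i\in\{j-1,j\}).
\end{aligned}
\label{eq:components}
\end{equation}
The first line is the usual secant-fitting loss.  The second line joins the
fitted metric to the identity by a chain.  It is chosen so that the following
identity of holomorphic one-forms holds:
\begin{equation}
  w^\top du=b\,da-\sum_{j=1}^J
  \bigl[\tr(b_{jj}\,da_{jj})-\tr(b_{j-1,j}\,da_{j-1,j})\bigr].
  \label{eq:liouville}
\end{equation}
Its exterior derivative shows that \(\mathcal L_z(\cdot,0)\) dominates the dual
of \(\mathcal L_z(0,\cdot)\).

Given two real samples \(z^{(1)},z^{(2)}\) of \((w,u)\), set
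\(z=(z^{(1)}+iz^{(2)})/\sqrt2\).  Define a real symmetric matrix \(N\) by
\(x^\top Nx=\mathcal L_z(0,x)\) for \(x\in\R^d\).

\begin{theorem}[A metric from two samples]
\label{thm:separation}
Let \(w,u\) be independent centered Gaussian vectors in \(\R^d\).  Suppose that
\(Q=e^X\in\M\) satisfies
\[
  \norm X\le J,\qquad \norm{\ad X}\le\log\gamma,\qquad
  \E\norm w_{Q^{-1}}^2\le1,\qquad \E\norm u_Q^2\le1 .
\]
Then \(N\succ0\), and a fresh sample \((w',u')\) satisfies
\[
  \boxed{\ \E\bigl[\norm{w'}_{N^{-1}}^2+\norm{u'}_N^2\bigr]
  \le CJ\sqrt\gamma\,\log^2d .\ }
\]
\end{theorem}

We call \(e^{\norm{\ad X}}\) the \emph{root condition number} of \(Q\).  It is at
most \(\kappa(Q)\).  It equals one in a flat family.  In a tensor family it
equals \(\max_i\kappa(Q_i)\), whereas \(\kappa(Q)=\prod_i\kappa(Q_i)\).

\section{Robust Preconditioning from Products}
\label{sec:robust}

\begin{assumption}[Approximate hidden geometry]
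\label{ass:model}
The family \(\M\) and numbers \(\gamma\ge K\ge1\) and \(R\ge1\) are known.  The
SPD matrix \(H\) is available through products.  Some unknown \(Q=e^X\in\M\)
satisfies
\[
  Q\preceq H\preceq KQ,\qquad \norm X\le R,\qquad \norm{\ad X}\le\log\gamma .
\]
\end{assumption}

The algorithms below succeed with probability at least \(1-\delta\).  The
notation \(\tO\) hides a fixed polynomial in \(R+\log(d\gamma/\delta)\) that does
not depend on \(\M\).  Note that \(R\) is logarithmic in the spectral range of
\(Q\).

\subsection{Preconditioning and localization}

We first apply Theorem~\ref{thm:separation} to samples from the two ends of the
preconditioned spectrum.

\begin{proposition}[Preconditioning at a fixed reference]
\label{prop:boost}
Under Assumption~\ref{ass:model}, let \(J=\lceil\max\{R,\log K\}\rceil\).  With
\(\tO(\sqrt{K\gamma})\) products one can find, for every \(s=e^j\) with integer
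\(|j|\le2J\), a matrix \(T_s\) such that
\[
  I\preceq T_s^\top(H+sI)T_s\preceq CK\gamma J^2\log^4d\cdot I .
\]
\end{proposition}

This step does not depend on \(\rho\).  It remains to move the reference point
until \(\gamma\) is of order \(K\).  We do so by following the projected
logarithmic residual of \(H\).  The Ricci curvature bounds the variance of its
randomized estimate.  The misspecification of \(H\) biases every root by at most
\(\log K\), because coroots have integer eigenvalues.  That is why one exponent
serves all families.

\begin{proposition}[Root localization]
\label{prop:localize}
Under Assumption~\ref{ass:model}, \(\tO((1+\rho)\sqrt{K\gamma})\) products
suffice to find a product \(g\) of elements of \(\M\) such that
\(g^\top Qg=e^{X'}\in\M\) and
\[
  \norm{\ad X'}\le\log K+9,\qquad
  \norm{X'}\le CR\log(2\gamma)\log d .
\]
\end{proposition}

\begin{theorem}[Robust preconditioning in every totally geodesic family]
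\label{thm:main}
Under Assumption~\ref{ass:model}, an algorithm makes
\(\tO((1+\rho)\sqrt{K\gamma})\) products with \(H\) and, with probability at
least \(1-\delta\), returns \(P\succ0\) with
\[
  \boxed{\ \kappa(PH)\le C\,K^2\,R^2\log^2(2\gamma)\log^6d .\ }
\]
\end{theorem}

\begin{proof}
Find \(g\) by Proposition~\ref{prop:localize}.  Apply
Proposition~\ref{prop:boost} to \(g^\top Hg\) with root bound \(e^9K\).  The
smallest shift \(s\) is at most \(\lambda_{\min}(g^\top Hg)\), so removing it
changes the condition number by a factor of at most two.  Return
\(P=gT_sT_s^\top g^\top\).
\end{proof}

\subsection{Tensor families}

For tensor families, a homotopy through nested restrictions keeps the root
condition number of order \(K\) throughout.

\begin{corollary}[Tensors of every order]
\label{cor:tensor}
Let \(k\ge2\), and let \(Q=Q_1\otimes\dots\otimes Q_k\) have unknown SPD factors
of sizes \(n_1\ge\dots\ge n_k\ge2\).  Suppose that \(Q\preceq H\preceq KQ\) and
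\(\norm{\log Q}\le R\).  Then \(\tO(Kn_1/n_2)\) products give \(P\succ0\) with
\[
  \kappa(PH)\le CK^2k^2\log^2(2K)\log^4d .
\]
Here \(\tO\) hides a fixed polynomial in \(R+\log(dK/\delta)\).  In particular,
when \(n_1=O(n_2)\), preconditioned conjugate gradients solve \(Hx=y\) to
relative \(H\)-norm error \(\varepsilon\le\frac12\) with
\(\tO(K)\log(1/\varepsilon)\) products in total.
\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}[Curvature and squaring are necessary]
\label{thm:lower}
Consider adaptive randomized algorithms that make \(m\) products and return any
SPD matrix \(P\).
\begin{enumerate}[label=(\roman*),itemsep=0.2em]
\item Let \(\M\) be any family with \(\sigma\ge1\), and let \(\gamma\ge2\).  There
is a distribution of instances of Assumption~\ref{ass:model}, with \(K=1\) and
\(R\le C\log^2d\,\log\gamma\), on which
\[
  m<\sigma/8\quad\Longrightarrow\quad
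  \E\log\kappa(PH)\ge\tfrac1{29}\log\gamma .
\]
For a thick family this applies whenever \(m<\rho/64\).
\item For every tensor family of Corollary~\ref{cor:tensor} and every \(K\ge1\),
there is a distribution of instances with \(\gamma=K\) and \(R=1+\log K\) on
which
\[
  m<\lfloor n_1/2\rfloor\quad\Longrightarrow\quad
  \E\log\kappa(PH)\ge2\log K .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} also holds for this expected loss.  Return \(I\) whenever
\(\kappa(P)\) exceeds \(Ke^{2R}\) times the promised bound.  A failed run then
has \(\log\kappa(PH)=\tO(1)\), and a small \(\delta\) makes its contribution
negligible.

Now take \(K=1\) and \(\gamma=(C\log d)^C\) in a thick family.  The two theorems
show that reaching expected loss \(\frac1{30}\log\gamma\) takes
\(\tO(1+\rho)\) products and, once \(\rho\ge8\), at least \(\rho/64\).  Thus
curvature determines the complexity of each such family up to logarithms.

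The solve cost in Corollary~\ref{cor:tensor} is also optimal in \(K\).  The
embedding \eqref{eq:embedding} used for part (ii) accepts any matrix with
spectrum in \([1,K^2]\).  In sufficiently large dimension, randomized algorithms
need \(\Omega(K\log(1/\varepsilon))\) products to solve all such systems to
relative residual \(\varepsilon\) with probability \(5/6\), for small
\(\varepsilon\) \citep[Theorem~1.3]{dem}.

\section{Discussion}

\paragraph{Two geometric quantities.}
The Ricci curvature determines how many actions are needed to locate the hidden
geometry.  The root condition number determines what is lost by not locating it
exactly.  Actions reduce the root condition number to \(O(K)\) in every family,
which gives the final bound \(K^2\).

\paragraph{The role of reduction.}
In \citep{li}, the Schur complement describes how a reduced energy responds to
perturbations.  Here that response is the learned object.  Integration by parts
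bounds its value on new data by the training loss.

\paragraph{Remaining limits.}
For a general family, the product count contains \(\sqrt\gamma\).  We replace
this by \(\sqrt K\) only for tensor families, and we do not know whether that is
always possible.  For unbalanced Grassmannian factors, \(\rho\) can overestimate
the identification threshold.  We make no claim about arithmetic cost, memory,
or nonquadratic objectives.

\section*{Reproducibility Statement}
All results are theoretical.  The appendices give the proofs and identify the
classical facts they use.  No numerical experiment serves as evidence.

\section*{Broader Impact Statement}
The paper concerns the information needed to precondition linear systems.  It
releases no data or deployed system, and any practical effect would come through
later work on optimizers.

\begin{thebibliography}{99}\small
\bibitem{amsel} N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco,
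C. Musco, and D. Persson. Query efficient structured matrix learning.
arXiv:2507.19290, 2025.
\bibitem{ave} E. M. Andreev, \`E. B. Vinberg, and A. G. Elashvili. Orbits of
greatest dimension in semi-simple linear Lie groups. \emph{Funct. Anal. Appl.}
1, 1967.
\bibitem{araki} H. Araki. On an inequality of Lieb and Thirring. \emph{Lett.
Math. Phys.} 19, 1990.
\bibitem{bourbaki} N. Bourbaki. \emph{Lie Groups and Lie Algebras}, Chapters
4--6 and 7--9. Springer, 2002 and 2005.
\bibitem{carter} R. W. Carter. Conjugacy classes in the Weyl group.
\emph{Compositio Math.} 25, 1972.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer. The
matrix-vector complexity of \(Ax=b\). arXiv:2602.04842, 2026.
\bibitem{dogan} M. L. Do\u{g}an, A. Erg\"ur, and E. Tsigaridas. Optimal
preconditioning is a geodesically convex optimization problem.
arXiv:2512.06618, 2025.
\bibitem{adagrad} J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient
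methods for online learning and stochastic optimization. \emph{JMLR} 12, 2011.
\bibitem{flanders} H. Flanders. On spaces of linear transformations with
bounded rank. \emph{J. London Math. Soc.} 37, 1962.
\bibitem{franks} C. Franks, R. Oliveira, A. Ramachandran, and M. Walter. Near
optimal sample complexity for matrix and tensor normal models via geodesic
convexity. arXiv:2110.07583, 2021.
\bibitem{shampoo} V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned
stochastic tensor optimization. \emph{ICML}, 2018.
\bibitem{halikias} D. Halikias and A. Townsend. Structured matrix recovery from
matrix-vector products. \emph{Numer. Linear Algebra Appl.} 31, 2024.
\bibitem{helgason} S. Helgason. \emph{Differential Geometry, Lie Groups, and
Symmetric Spaces}. Academic Press, 1978.
\bibitem{jlmsst} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and
K. Tian. Structured semidefinite programming for recovering structured
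preconditioners. arXiv:2310.18265, 2023.
\bibitem{kempfness} G. Kempf and L. Ness. The length of vectors in
representation spaces. \emph{Lecture Notes in Math.} 732, 1979.
\bibitem{kiselman} C. O. Kiselman. The partial Legendre transformation for
plurisubharmonic functions. \emph{Invent. Math.} 49, 1978.
\bibitem{kronheimer} P. B. Kronheimer. A hyperk\"ahler structure on the
cotangent bundle of a complex Lie group. MSRI preprint, 1988.
\bibitem{psgd} X.-L. Li. Preconditioned stochastic gradient descent.
arXiv:1512.04202, 2015.
\bibitem{li} Z. Li. Optimization geometrodynamics: Variational reduction and
interaction curvature. arXiv:2607.06723, 2026.
\bibitem{li2} Z. Li. Structured preconditioning in affine-invariant geometry:
Projection, certificates, and Kronecker separation. arXiv:2607.12286, 2026.
\bibitem{loeb} J.-J. Loeb. Action d'une forme r\'eelle d'un groupe de Lie
complexe sur les fonctions plurisousharmoniques. \emph{Ann. Inst. Fourier} 35,
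1985.
\bibitem{lutz} P. Lutz, T. Haris, A. Gangrade, and V. Saligrama. A
transformer-derived iterative preconditioner. arXiv:2611.22941, 2026.
\bibitem{kfac} J. Martens and R. Grosse. Optimizing neural networks with
Kronecker-factored approximate curvature. \emph{ICML}, 2015.
\bibitem{minsker} S. Minsker. Sub-Gaussian estimators of the mean of a random
matrix with heavy-tailed entries. \emph{Ann. Statist.} 46, 2018.
\bibitem{mostow} G. D. Mostow. Some new decomposition theorems for semi-simple
groups. \emph{Mem. Amer. Math. Soc.} 14, 1955.
\bibitem{stein} C. Stein. Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} 9, 1981.
\end{thebibliography}

\appendix

\section{Proofs for the Geometry of Families}

We use the following standard facts \citep{mostow,helgason}.  Congruence by an
element of \(\M\) preserves \(\M\).  The connected group \(\mathcal K\) with Lie
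algebra \(\fk\) is compact.  Every element of \(\fp\) is \(\mathcal K\)-conjugate
to an element of a fixed maximal abelian subspace \(\mathfrak a\subset\fp\).
Each \(\fp_i\) is irreducible under \(\fk_i\) and generates \(\fg_i\).

\subsection{Exact identification}

For \(X\in\fp\), the operator \(\ad X\) is self-adjoint and exchanges \(\fk\) and
\(\fp\).  Its spectrum is therefore symmetric, and
\begin{equation}
  \tr_\fk(\ad X)^2=\tr_\fp(\ad X)^2\le\rho\tr X^2 .
  \label{eq:traces}
\end{equation}
By irreducibility, \(\tr_\fp(\ad X)^2=\rho_i\tr X^2\) on \(\fp_i\) for a constant
\(\rho_i\), and \(\rho=\max_i\rho_i\).

Let \((E_a)\) be an orthonormal basis of \(\fg_i\) consisting of symmetric and
skew matrices.  Then \(\sum_a\ad E_a^\top\ad E_a\) is the Casimir operator of the
trace form, so it commutes with \(\ad\fg_i\).  By \eqref{eq:traces} it equals
\(2\rho_i\) on \(\fp_i\).  Hence
\begin{equation}
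  \sum_a\ad E_a^\top\ad E_a=2\rho_i I\quad\text{on }\fg_i .
  \label{eq:casimir}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Congruence by \(P^{-1/2}\), with \(A\) replaced by \(P^{1/2}A\), reduces the
problem to \(P=I\).  The fiber is then \(\exp\{X\in\fp:XA=0\}\).

\emph{(i)} The elements of \(\mathfrak a\) are simultaneously diagonal, so they
have finitely many distinct kernels.  The set of \(A\) with a nontrivial fiber is
thus a finite union of images of maps
\[
  \mathcal K\times(\ker X)^m\to\R^{d\times m},\qquad (o,A)\mapsto oA,
  \qquad 0\ne X\in\mathfrak a .
\]
Suppose one image has positive measure.  By Sard's theorem and equivariance,
there is an \(A\) with \(XA=0\) and \(\fk A+(\ker X)^m=\R^{d\times m}\).  Then
\(Y\mapsto XYA\) maps \(\fk\) onto \((\operatorname{ran}X)^m\).  Since
\([X,[X,Y]]A=X^2YA\), this map intertwines \((\ad X)^2\) with \(X^2\).  Both
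operators are positive semidefinite, so
\[
  m\tr X^2\le\tr_\fk(\ad X)^2\le\rho\tr X^2 .
\]
This contradicts \(m>\rho\).

\emph{(ii)} If \(md_i<\dim\fp_i\), the linear map \(X\mapsto XA\) on \(\fp_i\) has
a nonzero kernel.

\emph{(iii)} The matrix \(\sum_aE_a^\top E_a\) commutes with \(\fg_i\).  It has
rank \(d_i\) and trace \(\dim\fg_i\).  Restrict all matrices to one of its
eigenspaces with eigenvalue \(c>0\).  The simple algebra \(\fg_i\) acts
faithfully there.  For \(0\ne X\in\fp_i\), equation \eqref{eq:casimir} gives
\[
  2\rho_i\norm X_F^2=\sum_a\norm{[E_a,X]}_F^2
  \le2\sum_a\bigl(\norm{E_aX}_F^2+\norm{XE_a}_F^2\bigr)=4c\norm X_F^2 .
\]
Thus \(\dim\fg_i\ge d_i\rho_i/2\), and thickness gives
\(\dim\fp_i/d_i\ge\rho_i/8\).
\end{proof}

\subsection{Projections and weights}

Let \(\fl\subset\mathfrak{gl}_d(\CC)\) be a complex semisimple algebra closed
under adjoints, with orthogonal projection \(\Pi_\fl\).  Every Hermitian element
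of \(\fl\) lies in a Cartan subalgebra with Hermitian coroots.  Let \(h(\fl)\) be
the largest eigenvalue of a coroot on \(\CC^d\).  Facts about root systems are
taken from \citep{bourbaki}.

\begin{lemma}[Weight estimates]
\label{lem:weights}
Let \(S\) be Hermitian.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item \(\norm{\ad\Pi_\fl S}\le\osc S\).
\item Every Hermitian \(Z\in\fl\) satisfies
\(\norm Z\le h(\fl)\log_2d\,\norm{\ad Z}\).
\item If \(\fl\) is a simple ideal of \(\fg_\CC\) and \(X\in\fp\), then
\(h(\fl)\norm{\ad X|_\fl}\le4\norm X\).
\item If \(\fl\) acts irreducibly, then
\(\norm{\Pi_\fl S}\le26\log^2d\,\norm S\).
\end{enumerate}
In (i) and (ii), \(\ad\) acts on \(\fl\).
\end{lemma}

\begin{proof}
\emph{(i)} Put \(Z=\Pi_\fl S\), and let \(\alpha\) be a root with coroot
\(H_\alpha\).  Invariance of the trace form gives
\[
  \alpha(Z)=\frac{2\tr(ZH_\alpha)}{\tr H_\alpha^2}
  =\frac{2\tr(SH_\alpha)}{\tr H_\alpha^2}.
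\]
The matrix \(H_\alpha\) has trace zero and integer eigenvalues.  Therefore
\(2|\tr(SH_\alpha)|\le\osc S\,\norm{H_\alpha}_*\le\osc S\,\tr H_\alpha^2\).

\emph{(ii)} Order the roots so that \(Z\) is dominant, and restrict to an
irreducible summand with highest weight \(\lambda\).  There \(Z\) is traceless, so
\(\norm Z\le(\lambda-w_0\lambda)(Z)\), where \(w_0\) is the longest Weyl element.
As an involution, \(w_0\) is a product of reflections in mutually orthogonal
roots \(\beta\) \citep{carter}.  Hence
\(\lambda-w_0\lambda=\sum_\beta\lambda(H_\beta)\beta\).  If \(s\) coefficients are
nonzero, subproducts of these reflections give \(2^s\) distinct weights.  Thus
\(s\le\log_2d\).  Each coefficient has modulus at most \(h(\fl)\).

\emph{(iii)} In an irreducible root system, every short root is in the convex
hull of the long roots.  When there are two lengths, every long root is a sum of
two short roots.  Applying this to coroots shows that the largest eigenvalue
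\(s\) of any \(H_\alpha\) is at least \(h(\fl)/2\).  The root vector satisfies
\(E_\alpha^s\ne0\) and \([X,E_\alpha^s]=s\alpha(X)E_\alpha^s\).  So
\(s|\alpha(X)|\le2\norm X\).

\emph{(iv)} Let \(\norm S\le1\) and \(Z=\Pi_\fl S\).  First let \(\fl\) be simple
of rank \(\ell\), so that \(\dim\fl\le4\ell^2\), and write \(h=h(\fl)\).  A
Hermitian orthonormal basis satisfies \(\sum_aX_a^2=(\dim\fl/d)I\) by Schur's
lemma.  Since \(\norm Z_F^2\le d\), Cauchy--Schwarz gives
\(\norm Z\le\sqrt{\dim\fl}\le2\ell\).  Parts (i) and (ii) give
\(\norm Z\le2h\log_2d\).

The highest weight takes the value \(h\) on the highest coroot.  That coroot is a
sum of two positive coroots in at least \(\ell-1\) disjoint ways.  (The exact
number is the dual Coxeter number of the coroot system minus two.)  So the
highest weight is at least \(h/2\) on at least \(\ell\) positive coroots.  All
heights are below \(4\ell\).  Weyl's dimension formula now gives
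\begin{equation}
  d\ge\Bigl(1+\frac h{8\ell}\Bigr)^{\ell}\ge e^{\min\{h,\ell\}/9}.
  \label{eq:weyl}
\end{equation}
Hence \(\norm Z\le2\min\{h,\ell\}\log_2d\le26\log^2d\).

In general the module is a tensor product of irreducible modules of the simple
ideals, with dimensions \(e_1,e_2,\dots\).  Apply the simple case to the
normalized partial traces of \(S\), and use \(\sum_j\log^2e_j\le\log^2d\).
\end{proof}

The projection \(\Lambda\) of Section~\ref{sec:response} first takes diagonal
blocks.  On each block it then projects onto the scalars and an irreducible
semisimple algebra.  By part (iv), its norm on
\((\CC^{d\times d},\norm\cdot)\) is at most \(C\log^2d\).  It is self-adjoint, so
also
\begin{equation}
  \norm{\Lambda B}_*\le C\log^2d\,\norm B_* .
  \label{eq:lambda}
\end{equation}

\section{Proofs for the Gaussian Response}

\begin{proof}[Proof of Proposition~\ref{prop:stein}]
Let \(U\) be the unitary subgroup of \(\Gamma\), and let
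\(n=\dim_\CC\Gamma=\dim_\R U\).

\paragraph{Step 1: smooth reduction.}
The energy \(\norm\Psi_F^2\) is left \(U\)-invariant.  Along a geodesic
\(t\mapsto e^{tZ}g\) of \(U\backslash\Gamma\), with \(Z\) Hermitian, it is a
nonnegative combination of real exponentials.  The terms with \(\tau\) make it
coercive and make its second derivative positive when \(Z\ne0\).  It therefore
has a unique minimizer in \(U\backslash\Gamma\), and this minimizer is
nondegenerate.  By the implicit-function theorem, the minimizer and \(\bar E\)
are smooth in \(z\).

\paragraph{Step 2: the complex Hessian.}
Fix \(z,z'\).  On \(\CC\times\Gamma\), define
\[
  \Delta(t,g)=\norm{\Psi(z+tz',g)}_F^2-\bar E(z+tz')\ge0 .
\]
Since \(\Psi\) is holomorphic, the Levi form of \(\Delta\) at \((0,g_z)\) in the
direction \((1,\dot g)\) is
\begin{equation}
  \norm{D\Psi(z,g_z)[z',\dot g]}_F^2
  -\partial_t\partial_{\bar t}\bar E(z+tz')\big|_{t=0}.
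  \label{eq:levi}
\end{equation}
This is nonnegative, because \((0,g_z)\) is a minimum of \(\Delta\).

The zero set of \(\Delta\) is a real submanifold of dimension \(n+2\).  Let
\(\mathcal T\) be its tangent space at \((0,g_z)\).  The ambient real dimension
is \(2n+2\), so \(\mathcal T\cap i\mathcal T\) contains a complex line.  This
line is not contained in \(\{t=0\}\), since \(Ug_z\) is totally real.  The real
Hessian of \(\Delta\) vanishes on \(\mathcal T\), so \eqref{eq:levi} is zero for
some \(\dot g\).  We conclude that
\[
  \mathcal L_z(z')=\partial_t\partial_{\bar t}\bar E(z+tz')\big|_{t=0}.
\]

\paragraph{Step 3: integration by parts.}
Write \(z=Sx\), where \(x\) has density proportional to \(e^{-|x|^2}\).  Put
\(\phi(x)=\bar E(Sx)\).  By Step 2,
\(\E_{z'}\mathcal L_z(z')=\frac14\operatorname{div}\nabla\phi(x)\ge0\).  The
envelope formula and homogeneity give
\[
  x\cdot\nabla\phi(x)
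  =2\norm{\pi_1(g_z)v_1(z)}_F^2+4\norm{\pi_2(g_z)v_2(z)}_F^2
  \in[0,4\phi(x)] .
\]
Comparison with \(g=I\) shows that \(\phi\) grows at most polynomially.  Apply
the divergence theorem to \(e^{-|x|^2}\nabla\phi\) on large balls.  The boundary
term involves only the radial derivative, so it tends to zero.  Thus
\[
  \E\operatorname{div}\nabla\phi=2\,\E[x\cdot\nabla\phi]\le8\,\E\phi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
The group \(\widetilde G\) is generated by semisimple groups and block scalars.
It is therefore algebraic and closed under adjoints, and it contains \(\M\).
The components \eqref{eq:components} have the form \eqref{eq:reduced} for
\(\Gamma=\widetilde G^J\times\mathrm{GL}_d(\CC)^J\).  Their degrees in \(z\) are
zero for \(a_{ij}\), one for \(a,b\), and two for \(b_{ij}\).

The kernel of \(\Lambda\) is the annihilator of \(\widetilde\fg\) under the trace
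form.  So \(\Lambda\) commutes with conjugation by \(\widetilde G\), and
\(\tr(\mu\zeta)=w^\top\zeta u\) for all \(\zeta\in\widetilde\fg\).

\paragraph{Step 1: duality.}
Since \(g_i^{-1}dg_i\) takes values in \(\widetilde\fg\),
\[
  b\,da=w^\top du+\tr(\mu\,g_J^{-1}dg_J),\qquad
  \tr(b_{ij}\,da_{ij})=\tr(\mu\,g_i^{-1}dg_i)+\tr\bigl(f_j\mu\,d(f_j^{-1})\bigr).
\]
The sum in \eqref{eq:liouville} telescopes and \(dg_0=0\), which proves that
identity.  Take its exterior derivative.  Evaluate it at the minimizer on
tangent vectors \(t_1,t_2\) whose \(z\)-components are \((w',0)\) and
\((0,u')\).  The left side is \(w'^\top u'\).  Each pair of components
contributes \(\pm\tr(\dot b_1\dot a_2-\dot b_2\dot a_1)\) to the right side,
where subscripts indicate derivatives along \(t_1,t_2\).  Cauchy--Schwarz gives
\(|w'^\top u'|\le\norm{D\Psi\,t_1}_F\norm{D\Psi\,t_2}_F\).  Minimizing over the
hidden components of \(t_1\) and \(t_2\) gives
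\[
  |w'^\top u'|^2\le\mathcal L_z(w',0)\,\mathcal L_z(0,u')
  \qquad\text{for all }w',u' .
\]
Hence \(N\succ0\) and \(\norm{w'}_{N^{-1}}^2\le\mathcal L_z(w',0)\).

The real and complex samples have the same block-diagonal covariance.
Proposition~\ref{prop:stein} therefore yields
\[
  \E\bigl[\norm{w'}_{N^{-1}}^2+\norm{u'}_N^2\bigr]
  \le\E\,\mathcal L_z(z')\le2\,\E\,\bar E(z).
\]

\paragraph{Step 2: transport along the geodesic.}
To bound \(\bar E\), choose \(g_j=e^{jX/(2J)}\) and put
\(\mu_j=g_j\mu g_j^{-1}\).  Equivariance and \eqref{eq:lambda} give
\(\norm{\mu_J}_*\le C\log^2d\,\norm u_Q\norm w_{Q^{-1}}\).

The eigenvalues of \(\ad X\) on \(\widetilde\fg\) lie in
\([-\log\gamma,\log\gamma]\).  So \(F(s)=e^{sX}\mu_Je^{-sX}\) is an entire
function of exponential type at most \(\log\gamma\).  Its trace norm is constant
on the imaginary axis.  The Phragm\'en--Lindel\"of principle gives
\(\norm{F(s)}_*\le\gamma^{|s|}\norm{\mu_J}_*\) for real \(s\).  Each \(\mu_j\)
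equals \(F(s)\) with \(|s|\le\frac12\), so
\begin{equation}
  \E\norm{\mu_j}_*\le C\sqrt\gamma\log^2d .
  \label{eq:muj}
\end{equation}

\paragraph{Step 3: the links.}
Put \(S_j=(\mu_j\mu_j^*+d^{-2}I)^{1/4}\) and \(f_j=S_j^{-1}g_j\).  Then
\(a_{jj}=S_j\) and \(b_{jj}=S_j^{-1}\mu_j\), so
\[
  \norm{a_{jj}}_F^2\le\norm{\mu_j}_*+1,\qquad
  \norm{b_{jj}}_F^2\le\norm{\mu_j}_* .
\]
Since \(\norm X\le J\), the squared norms of \(a_{j-1,j}\) and \(b_{j-1,j}\) are
at most \(e\) times larger.  Also \(\norm{g_j^{\pm1}}^2\le e^J\) and
\(\norm{S_j^{-1}}_F^2\le d^2\).  The terms with \(\tau\) therefore contribute at
most \(3+\norm{\mu_j}_*\) for each \(j\).  Altogether,
\[
  \bar E(z)\le\norm u_Q^2+\norm w_{Q^{-1}}^2
  +C\sum_{j=1}^J\bigl(1+\norm{\mu_j}_*\bigr).
\]
Taking expectations and using \eqref{eq:muj} completes the proof.
\end{proof}

\section{Proofs for Robust Preconditioning}

We use two standard tools.  First, Chebyshev approximation gives a polynomial of
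degree \(O(\sqrt{\kappa}\log(1/\epsilon))\) that approximates \(1/t\) to relative
error \(\epsilon\) on a known interval with endpoint ratio \(\kappa\).  Second,
\(O(\log(1/\delta'))\) Gaussian samples estimate the mean of a nonnegative
quadratic form within a factor of two, with probability \(1-\delta'\).

Each algorithm has \(\tO(1)\) randomized steps, all using fresh samples.  We
choose \(\delta'\) so that all steps succeed with probability \(1-\delta\).

\subsection{Preconditioning at a fixed reference}

\begin{proof}[Proof of Proposition~\ref{prop:boost}]
Let \(\Theta=CJ\sqrt\gamma\log^2d\ge1\) be the bound in
Theorem~\ref{thm:separation}.  Put \(\theta=C'\Theta^2\) for a large constant
\(C'\), and put \(p=2\lceil\log d\rceil\).  For the current shift \(s\) and
matrix \(T\), define
\[
  M=T^\top(H+sI)T,\qquad
  \lambda_\pm=(\tr M^{\pm p})^{\pm1/p},\qquad
  D_\pm=\frac{M^{\pm p}}{\tr M^{\pm p}},\qquad
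  \Phi=\frac{\lambda_+}{\lambda_-}.
\]
The spectrum of \(M\) lies in \([\lambda_-,\lambda_+]\), and
\(\Phi\le e\,\kappa(M)\).  Start from \(s=e^{2J}\ge\norm H\) and
\(T=s^{-1/2}I\).  At the start of each iteration we maintain
\begin{equation}
  \Phi\le4eK\theta,\qquad e^{-1}I\preceq M\preceq16eK\theta I .
  \label{eq:invariant}
\end{equation}

\paragraph{Step 1: sampling and stopping.}
By \eqref{eq:invariant}, a polynomial \(q\) of degree \(\tO(\sqrt{K\gamma})\)
satisfies \(\frac12M^{-p}\preceq q(M)^2\preceq2M^{-p}\).  Applying \(M^{p/2}\) and
\(q(M)\) to standard Gaussian vectors, we estimate both traces within a factor of
four.  This gives \(\lambda_\pm\) within a factor of two.  It also lets us sample
independent centered Gaussian vectors \(\xi_\pm\) with covariances between
\(D_\pm/C\) and \(CD_\pm\).

Rescale \(T\) so that \(1\le\lambda_-\le4\).  If the estimate of \(\lambda_+\) is
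at most \(2K\theta\), then \(I\preceq M\preceq4K\theta I\) and
\(\Phi\le4K\theta\).  In that case record \(T_s=T\) and replace \(s\) by \(s/e\).
This multiplies \(\Phi\) by at most \(e\) and preserves \eqref{eq:invariant}.
Otherwise \(\lambda_+\ge K\theta\), and we continue with Step 2.

\paragraph{Step 2: separating the two ends of the spectrum.}
Put \(v=TM^{-1}\xi_+\) and \(u=T\xi_-\).  Computing \(v\) needs no inversion,
since \(p\ge2\).  H\"older's inequality and \(d^{1/p}\le e\) give
\[
  \E\norm v_{H+sI}^2\le C\tr(D_+M^{-1})\le\frac C{\lambda_+}\le\frac C{K\theta},
  \qquad
  \E\norm u_{H+sI}^2\le C\tr(D_-M)\le C .
\]
Moreover, \(\norm{Hv}_{Q^{-1}}^2\le K\norm v_H^2\) and
\(\norm u_Q\le\norm u_H\).  So Theorem~\ref{thm:separation} applies to a constant
multiple of \((\sqrt\theta Hv,u)\).  Let \(N\) be its output, and set
\(\widetilde N=T^\top(N+sI)T\).  Since \(T^{-\top}\xi_+=Hv+sv\),
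\[
  \norm{\xi_+}_{\widetilde N^{-1}}^2\le\norm{Hv}_{N^{-1}}^2+s\norm v^2,
  \qquad
  \norm{\xi_-}_{\widetilde N}^2=\norm u_N^2+s\norm u^2 .
\]
Averaging over fresh samples gives
\(\E\tr(D_+\widetilde N^{-1})\le C\Theta/\theta\) and
\(\E\tr(D_-\widetilde N)\le C\Theta\).

Let \(F\) be the spectral projector of \(\widetilde N\) on
\([\sqrt\theta,\infty)\).  Then
\[
  \mathcal E:=\tr\bigl(D_+(I-F)\bigr)+\tr(D_-F)
  \quad\text{satisfies}\quad
  \E\,\mathcal E\le C\Theta/\sqrt\theta .
\]
Fresh copies of \(\xi_\pm\) estimate \(\mathcal E\) within a constant factor.
Repeat the construction \(O(\log(1/\delta'))\) times and keep the projector with
the smallest estimate.  For large \(C'\), Markov's inequality shows that it has
\(\mathcal E\le\frac1{10}\) with probability \(1-\delta'\).

\paragraph{Step 3: progress.}
Replace \(T\) by \(TB\), where \(B=2^{-F/(2p)}\).  Then \(B^{2p}=I-F/2\) and
\(B^{-2p}=I+F\).  The Lieb--Thirring inequality \citep{araki} states that
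\(\tr(BMB)^p\le\tr(M^pB^{2p})\).  Applying it also to \(M^{-1}\) and \(B^{-1}\)
gives
\[
  \Phi_{\rm new}^p\le\Phi^p
  \bigl(1-\tfrac12\tr D_+F\bigr)\bigl(1+\tr D_-F\bigr)\le0.61\,\Phi^p .
\]
Eigenvalues shrink by a factor of at most two, so \eqref{eq:invariant} is
preserved.  Since \(\Phi\ge1\) and there are \(4J+1\) shifts, there are
\(O(pJ)\) iterations.  Each uses \(\tO(\sqrt{K\gamma})\) products.
\end{proof}

\subsection{Root localization}

\begin{proof}[Proof of Proposition~\ref{prop:localize}]
We change coordinates repeatedly.  The symbols \(H\) and \(Q=e^X\) refer to the
current coordinates.

\paragraph{Step 1: the ideals to be corrected.}
The sum of the simple ideals \(\fl\) of \(\fg_\CC\) with \(h(\fl)\le4R\) is stable
under complex conjugation.  It is therefore the complexification of an ideal
\(\fs\subset\fg\).  Write \(X=X_\fs+X_\perp\), where \(X_\fs=\Pi_\fs X\) and
\(X_\perp\) commutes with \(\fs\).  Lemma~\ref{lem:weights}(iii) gives
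\(\norm{\ad X_\perp}\le1\).  All updates will lie in \(\exp(\fs\cap\fp)\), so
\(X_\perp\) never changes.

Put \(r=\norm{\ad X_\fs}\) and \(r_0=\log\gamma+8\).  We maintain \(r\le r_0\).
Applying Lemma~\ref{lem:weights}(ii) to the initial and current \(X_\fs\) gives
\[
  \norm X\le R+8Rr_0\log_2d\le J:=\lceil9Rr_0\log_2d\rceil .
\]

\paragraph{Step 2: applying the logarithm.}
Run Proposition~\ref{prop:boost} with the bounds \(J\) and \(e^{r_0}\).  With
Chebyshev approximation, its output gives symmetric linear operators \(G_j\) that
approximate \(e^j(H+e^jI)^{-1}\) to relative error \(1/(4J+1)\), for
\(|j|\le2J\).  Each can be applied with \(\tO(\sqrt{K\gamma})\) products.

For \(|\log t|\le2J\), the sum \(\sum_{|j|\le2J}t/(t+e^j)\) differs from
\(\lfloor\log t\rfloor+2J+1\) by at most \(\sum_{i\ge0}(1+e^i)^{-1}<1\).  Hence
\[
  Y=(2J+1)I-\sum_{|j|\le2J}G_j
  \quad\text{satisfies}\quad \norm{Y-\log H}\le3 .
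\]
The logarithm is operator monotone, so
\(X\preceq\log H\preceq X+(\log K)I\).  For \(W=\Pi_\fs Y\),
Lemma~\ref{lem:weights}(i) now gives
\begin{equation}
  \norm{\ad(W-X_\fs)}\le\osc(Y-X)\le\log K+6 .
  \label{eq:bias}
\end{equation}

\paragraph{Step 3: the variance is bounded by curvature.}
Let \((X_a)\) be an orthonormal basis of \(\fs\cap\fp\).  For a standard Gaussian
vector \(x\), one application of \(Y\) gives
\[
  S=\sum_a(x^\top X_aYx)\ad X_a,\qquad \E S=\ad W .
\]
For any \(X'\), the variance of \(x^\top X'Yx\) is at most
\(2\norm Y^2\norm{X'}_F^2\).  Rotate the basis so that the coefficients of \(S\)
are uncorrelated.  Then \eqref{eq:casimir} gives
\[
  \E(S-\E S)^2\preceq2\norm Y^2\sum_a(\ad X_a)^2\preceq4\rho\norm Y^2I .
\]
Since \(\norm{\ad W}\le2\norm Y\) and \(\norm Y\le2J+3\), we obtain
\(\norm{\E S^2}\le C(1+\rho)J^2\).

We use Minsker's estimator \citep{minsker}.  Given \(m\) independent copies of a
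self-adjoint \(n\times n\) matrix \(S\) and a bound \(\nu\ge\norm{\E S^2}\), it
estimates \(\E S\) to operator-norm error \(\sqrt{2\nu\log(2n/\delta')/m}\) with
probability \(1-\delta'\).  Here \(n\le d^2\), so \(\tO(1+\rho)\) samples give
error \(\frac12\).  Choose \(Z\in\fs\cap\fp\) with \(\ad Z\) nearest to the
estimate.  Then \(\norm{\ad(Z-W)}\le1\), and \eqref{eq:bias} gives
\(\norm{\ad(Z-X_\fs)}\le\log K+7\).

\paragraph{Step 4: contraction.}
Apply the congruence by \(e^{-\eta Z/2}\) to both \(H\) and \(Q\), with
\(\eta=1/(C'r_0^2)\).  In the adjoint representation,
\begin{align*}
  e^{r_{\rm new}}
  &=\norm{e^{-\eta\ad Z/2}e^{\ad X_\fs/2}}^2
   \le e^{(1-\eta)r}\norm{e^{-\eta\ad Z/2}e^{\eta\ad X_\fs/2}}^2\\
  &\le\exp\bigl((1-\eta)r+\eta(\log K+7)+C\eta^2r_0^2\bigr).
\end{align*}
The last step is a first-order expansion.  For large \(C'\),
\[
  r_{\rm new}\le(1-\eta)r+\eta(\log K+8).
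\]
This preserves \(r\le r_0\).  After \(\lceil\eta^{-1}\log r_0\rceil\) rounds,
\(r\le\log K+9\).  Finally,
\(\norm{\ad X}=\max\{r,\norm{\ad X_\perp}\}\), and each round uses
\(\tO((1+\rho)\sqrt{K\gamma})\) products.
\end{proof}

\subsection{Tensor families}

\begin{proof}[Proof of Corollary~\ref{cor:tensor}]
Put \(c=e^9\).  Say that a factor \(B\) is \emph{known within} \(t\) if we have an
SPD matrix \(\widehat B\) with \(\kappa(\widehat B^{-1}B)\le t\).

Consider a two-factor instance with aspect ratio \(\alpha\ge1\) and
misspecification \(K'=O(K)\).  Suppose both factors are known within \(O(K)\).
Whiten by the estimates, and fix the scale with one Rayleigh quotient.
Assumption~\ref{ass:model} then holds with \(\gamma=O(K)\), \(R=O(\log2K)\), and
\(\rho\le\alpha\).  By Proposition~\ref{prop:localize}, \(\tO(\alpha K)\) products
make both factors known within \(cK'\).  We call this a \emph{refresh}.

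Now suppose that \(A\otimes B\preceq H'\preceq KA\otimes B\) and
\(\norm{\log(A\otimes B)}\le R\), with \(B\) known within \(cK\) and \(A\)
unknown.  Moving a scalar between the factors, we may assume that
\(\norm{\widehat B}=1\) and \(B\preceq\widehat B\preceq cKB\).  The spectrum of
\(A\) then lies in \([e^{-R},cKe^R]\).  For every \(\lambda\ge0\),
\[
  (A+\lambda I)\otimes B\ \preceq\ H'+\lambda I\otimes\widehat B
  \ \preceq\ cK\,(A+\lambda I)\otimes B .
\]
At \(\lambda=cKe^R\), the first factor is known within two.  Keep
\(\widehat B\) fixed in the shift, and alternately halve \(\lambda\) and refresh.
Both factors stay known within \(2c^2K\).  Once \(\lambda\le e^{-R}\), set
\(\lambda=0\) and refresh with \(K'=K\).  Both factors are now known within
\(cK\), so constants do not accumulate when this procedure is repeated.

Restricting \(H\) to a tensor product of coordinate subspaces preserves the
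hypotheses.  Restrict all but two modes to one coordinate.  Starting from sizes
\(1\times1\), alternately double the two remaining subspaces up to their target
sizes, and apply the procedure above after each doubling.  The target
\(n_1\times n_2\) gives \(Q_1\) and \(Q_2\).  For \(i\ge3\), the target
\(n_i\times n_i\) in modes \(1\) and \(i\) gives \(Q_i\).  All aspect ratios are
at most \(2n_1/n_2\), and there are \(O(\log d)\) doublings in total.

Every \(Q_i\) is now known within \(cK\).  After whitening and fixing the scale,
the full problem has \(\gamma=cK\) and \(R=O(k\log2K)\).  Apply
Proposition~\ref{prop:boost} and take its smallest shift.  Since
\(k\le\log_2d\), the stated bounds follow.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{lemma}[Unobserved rotations]
\label{lem:haar}
Let \(\mathcal O\subset O(d)\) be a compact group with Lie algebra
\(\mathfrak o\).  Let \(H=oH_0o^\top\), where \(H_0\succ0\) is fixed and \(o\) is
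Haar distributed.  Suppose that for every such \(H\) and all vectors
\(x_1,\dots,x_m\), some nonzero \(Y\in\mathfrak o\) satisfies
\[
  Yx_j=YHx_j=0\quad(1\le j\le m),\qquad
  \norm{[\log H,Y]}_F\ge t\norm Y_F .
\]
Then every algorithm making \(m\) products has \(\E\log\kappa(PH)\ge t\).
\end{lemma}

\begin{proof}
Fix the random seed.  Strengthen the oracle so that a query \(x\) reveals first
\(y=o^\top x\) and then \(oH_0y\).  By induction, the conditional law of \(o\) is
uniform on a coset of a closed subgroup.  Indeed, given the past, each new answer
is a function on the current coset whose level sets are the cosets of one closed
subgroup.  At the end, \(o\) is uniform on \(Lo_1\) for some \(o_1\), where \(L\)
is the subgroup fixing all \(x_j\) and \(Hx_j\).

Put \(S=o_1(\log H_0)o_1^\top\).  Operator monotonicity gives
\(\log\kappa(PH)\ge\osc(\log P+\log H)\).  The function \(\osc\) is convex and
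orthogonally invariant.  So the conditional mean of \(\log\kappa(PH)\) is at
least \(\osc(Z+S)\), where \(Z\) is the average of \(l^\top(\log P)l\) over
\(l\in L\).

The matrix \(Z\) commutes with \(L\).  It therefore commutes with the \(Y\) that
the hypothesis supplies for \(e^S\).  Consequently
\[
  \osc(Z+S)\,\norm Y_F\ge\norm{[Z+S,Y]}_F=\norm{[S,Y]}_F\ge t\norm Y_F .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{(i)} Let \(\fg_i\) attain \(\sigma\).  Its restricted root system is
irreducible.  We choose \(X_0\in\fp_i\) so that all root values are integers of
modulus at most \(29\), and at least half of each Weyl orbit of roots is nonzero
at \(X_0\).  For a classical system, give half of the standard coordinates,
rounded up, the value one and the others zero.  For an exceptional system, give
every simple root the value one.

Root multiplicities are constant on Weyl orbits.  Their sum over the positive
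roots is \(\dim\fp_i\) minus the real rank, which is at least
\(\frac12\dim\fp_i\).  Hence \(\norm{[X_0,Y]}_F\ge\norm Y_F\) on a subspace of
\(\fk_i\) of dimension at least \(\frac14\dim\fp_i\).  The same holds for every
conjugate of \(X_0\).

Take \(\mathcal O=\exp\fk_i\), \(t=\frac1{29}\log\gamma\), and \(H_0=e^{tX_0}\).
The equations \(Yx_j=YHx_j=0\) impose at most \(2md_i<\frac14\dim\fp_i\) linear
conditions.  Lemma~\ref{lem:haar} therefore applies.

It remains to bound \(R\).  Let \(\ell\) be the rank of a simple ideal of
\((\fg_i)_\CC\).  Since \(\sigma\ge1\), we have \(d_i\le\dim\fg_i\le8\ell^2\).
The first inequality in \eqref{eq:weyl}, applied to each irreducible summand,
gives \(h((\fg_i)_\CC)\le C\log(2\ell)\le C\log d\).  Then
Lemma~\ref{lem:weights}(ii) gives \(\norm{tX_0}\le C\log^2d\,\log\gamma\).

\emph{(ii)} Let \(e\) be a unit vector in the tensor product of modes
\(2,\dots,k\).  For a matrix \(U\) of size \(n_1\) with
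\(I\preceq U\preceq K^2I\), set
\begin{equation}
  H=U\otimes ee^\top+K\,I\otimes(I-ee^\top),\qquad Q=U^{1/2}\otimes I .
  \label{eq:embedding}
\end{equation}
Then \(Q\preceq H\preceq KQ\), and the root condition number of \(Q\) is at most
\(K\).

Let \(U\) have the eigenvalues \(1\) and \(K^2\), each with multiplicity at least
\(\lfloor n_1/2\rfloor\).  Let \(\mathcal O\) be the orthogonal group of
\(\R^{n_1}\otimes e\).  If \(m<\lfloor n_1/2\rfloor\), the two corresponding
eigenspaces of \(H\) in \(\R^{n_1}\otimes e\) contain unit vectors \(a\) and \(b\)
orthogonal to all queries.  These vectors are also orthogonal to all answers.
Lemma~\ref{lem:haar} applies with \(Y=ab^\top-ba^\top\) and \(t=2\log K\).
\end{proof}

\section{Closest-Work Comparison}

Table~\ref{tab:comparison} compares theorem statements.  The access models and
error criteria differ between rows.

\begin{table}[ht]
\centering\footnotesize
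\begin{tabular}{@{}p{0.21\textwidth}p{0.35\textwidth}p{0.37\textwidth}@{}}
\toprule
Work & Result & Relation to this paper\\
\midrule
Action fibers \citep{li}
& Threshold \(d-1\) for the full determinant-one cone, with exact actions and
known scale
& We treat every totally geodesic family, unknown scale, and Hessians outside
the family\\[0.3em]
Index criterion \citep{ave}
& Generic stabilizers are controlled by a ratio of trace forms
& Underlies Theorem~\ref{thm:exact}(i); it gives no robust or query guarantee
for misspecified matrices\\[0.3em]
Dictionary recovery \citep{jlmsst}
& Condition number \((1+\epsilon)K\) for convex cones, with running-time bounds
& We cover nonconvex families, where exponent two is unavoidable with few
products\\[0.3em]
Geodesic preconditioning \citep{dogan,li2}
& Convexity, projections, and algorithms for a given matrix
& We bound the number of products with an unknown matrix\\[0.3em]
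Structured learning \citep{amsel}
& \(\tO(\sqrt q)\) products for Frobenius error, tight in the worst case over
families
& We use spectral error, and our dependence on the family is tight for each thick
family\\
\bottomrule
\end{tabular}
\caption{The closest earlier results.}
\label{tab:comparison}
\end{table}

\end{document}
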